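\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{When do edge weights carry information?\\ A sharp criterion for directed networks with\\ degree heterogeneity and covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted networks are often made binary before they are analyzed, and binary networks are often analyzed as if their edges were Poisson counts. We determine when these substitutions lose no information. We compare the network Poisson model, its dichotomized version and the logistic covariate-$p_0$ model, each with $2n$ unknown node parameters and an unknown regression coefficient. Expected degrees may be bounded or diverging, and arbitrarily unequal. On a parameter ball of any fixed $\ell_\infty$-radius, the three experiments are asymptotically equivalent in the sense of Le Cam if and only if an explicit index tends to zero. Up to constants, the index is the Euclidean norm of the fractions of Fisher information lost by the nodes. When it diverges, the Le Cam distance between the weighted network and either binary network tends to one. For scale-free networks with exponent $2<\tau<3$, equivalence holds exactly when the average degree is $o(n^{1-2/(\tau-1)^2})$. At bounded average degree, the weights are therefore asymptotically redundant if and only if $\tau>1+\sqrt2$, although individual weights may be as large as a power of $n$.
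\end{abstract}

\section{Introduction}

\subsection{Background}

Edges in many networks are counts, such as numbers of messages, citations or trips. Much of the statistical theory of degree heterogeneity concerns binary edges. It includes the $\beta$-model [\cite{CDS}] and its extensions with covariates, in particular the covariate-$p_0$ model [\cite{Graham}, \cite{YJFL}]. To apply these models to counts, one records only whether each count is positive. The opposite substitution is also common, because a Poisson likelihood is easier to handle than a Bernoulli one [\cite{KN}].

\cite{XW} introduced the network Poisson model out of concern that dichotomizing loses information. They proved consistency and asymptotic normality of its maximum likelihood estimator, and supported their concern with the Enron email data. Later work has treated bipartite networks [\cite{WWY}], sparse multi-way counts [\cite{RLWC}] and sparse binary networks [\cite{FJTY}]. These papers study particular estimators. They leave open the question that motivated the model: when does the binary network contain less information than the weighted one?

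Two earlier results come closest. \cite{Janson} showed that binary graphs with edge probabilities $\lambda_{ij}+O(\lambda_{ij}^2)$ are close in total variation when $\sum\lambda_{ij}^3\to0$. This requires degrees $o(n^{1/3})$ in a homogeneous network and fails for power laws with exponent below $3$. \cite{PW} showed that the log, logit and complementary log-log links give nearly the same maximum likelihood estimates when every squared degree is small relative to the number of edges. Both compare binary models with one another, and both need all edge probabilities to be small. We are not aware of an earlier criterion for equivalence of a weighted and a binary network once large weights are present.

\subsection{The Model}

Consider $n$ nodes and known covariates $Z_{ij}\in\R^p$. For $\theta=(\alpha,\beta,\gamma)\in\R^n\times\R^n\times\R^p$, put
\[
\lambda_{ij}=\lambda_{ij}(\theta)=\exp(\alpha_i+\beta_j+Z_{ij}^\top\gamma).
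\]
The density parameter of \cite{XW} is absorbed into $\alpha$. We compare three experiments, in each of which the observations for the ordered pairs $i\ne j$ are independent:
\begin{equation}\label{models}
\begin{array}{lll}
\cW: & \mathrm{Poisson}(\lambda_{ij}), & \text{the network Poisson model},\\
\cD: & \mathrm{Bernoulli}(1-e^{-\lambda_{ij}}), & \text{its dichotomized version},\\
\cL: & \mathrm{Bernoulli}(\lambda_{ij}/(1+\lambda_{ij})), & \text{the covariate-$p_0$ model}.
\end{array}
\end{equation}

We give a necessary and sufficient condition for the three experiments to be asymptotically equivalent. Under it, every test or confidence set in one of them has a counterpart in the other two with the same asymptotic performance. The condition permits isolated nodes, hubs and diverging weights. The observed networks may then have very different distributions, so the equivalence has to be realized by a nontrivial randomization.

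The main technical step is a Poisson approximation, in total variation, of an entire heterogeneous bi-degree sequence together with a smoothed covariate statistic. Several ingredients are borrowed. Interpolation and difference operators are standard in Poisson approximation [\cite{BHJ}], and switchings in graph enumeration [\cite{MW}]. Converting one part of the data with an estimator computed from another part follows \cite{Nussbaum}. Our preliminary estimator of $\gamma$ is a version of the tetrad estimators of \cite{Graham} and \cite{Jochmans}. The lower bound adds up many two-point problems, as \cite{AGHSV} do for sample amplification.

The paper is organized as follows. Section \ref{sec:loss} defines the information loss. Section \ref{sec:main} states the theorems, Section \ref{sec:ex} gives examples, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

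\section{Information Loss}\label{sec:loss}

For experiments $\mathcal E=(P_\theta)_{\theta\in\Theta}$ and $\mathcal E'=(P'_\theta)_{\theta\in\Theta}$, the deficiency and the distance of \cite{LeCam} are
\[
\delta(\mathcal E,\mathcal E')=\inf_{\mathsf T}\sup_{\theta\in\Theta}\TV(\mathsf TP_\theta,P'_\theta),\qquad
\Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\},
\]
where $\mathsf T$ ranges over Markov kernels. Both satisfy the triangle inequality. For any loss in $[0,1]$, every risk function available in $\mathcal E'$ can be matched in $\mathcal E$ up to $\delta(\mathcal E,\mathcal E')$. Clearly $\delta(\cW,\cD)=0$, and $\delta(\cD,\cW)$ is the cost of discarding the weights.

One edge has Fisher information $\lambda$ about $\log\lambda$ in $\cW$, $\lambda^2/(e^\lambda-1)$ in $\cD$, and $\lambda/(1+\lambda)^2$ in $\cL$. In both binary models the shortfall is of order $\lambda\min(\lambda,1)$. Up to constants, the fractions of information lost about $\alpha_i$ and $\beta_j$ are thus
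\[
\epsilon_i^+=\frac{\sum_{j\ne i}\lambda_{ij}\min(\lambda_{ij},1)}{\sum_{j\ne i}\lambda_{ij}},\qquad
\epsilon_j^-=\frac{\sum_{i\ne j}\lambda_{ij}\min(\lambda_{ij},1)}{\sum_{i\ne j}\lambda_{ij}}.
\]
We define the \emph{loss index} by
\begin{equation}\label{index}
\cI(\theta)=\Big\{\sum_{i}(\epsilon_i^+)^2+\sum_{j}(\epsilon_j^-)^2\Big\}^{1/2}.
\end{equation}

\section{Theoretical Properties}\label{sec:main}

\emph{Notations.} We write $|\cdot|$ for the Euclidean norm and $B(\theta^0,\rho)=\{\theta:\|\theta-\theta^0\|_\infty\le\rho\}$. A dot in a subscript denotes summation over that index. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$, $\rho$ and the number $M$ below, unless stated otherwise. Limits are taken as $n\to\infty$.

In Theorems \ref{thm:lower} and \ref{thm:main}, the parameter space is $\Theta_n=B(\theta^0,\rho)$. The radius $\rho>0$ is fixed and may be arbitrarily large. The center $\theta^0$ and the covariates depend on $n$. Thus $\theta^0$ specifies only the orders of magnitude of the degrees, and $\cI(\theta)\asymp\cI(\theta^0)$ throughout $\Theta_n$.

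\begin{assumption}\label{ass}
The dimension $p\ge0$ is fixed. For a fixed $M\ge1$, with $\lambda^0_{ij}=\lambda_{ij}(\theta^0)$:
\begin{enumerate}
\item[(a)] $\|Z_{ij}\|_\infty\le M$ and $\|\gamma^0\|_\infty\le M$;
\item[(b)] all expected degrees $\sum_{j\ne i}\lambda^0_{ij}$ and $\sum_{i\ne j}\lambda^0_{ij}$ are at least $1/M$;
\item[(c)] for all $x\in\R^p$ and $f,g\in\R^n$,
\[
\sum_{i\ne j}\lambda^0_{ij}(x^\top Z_{ij}-f_i-g_j)^2\ge M^{-1}|x|^2\sum_{i\ne j}\lambda^0_{ij}.
\]
\end{enumerate}
\end{assumption}

Part (c) says that the profile Fisher information for $\gamma$, per unit of expected weight, is nondegenerate. It is vacuous without covariates. There is no restriction on the ratios of the degrees.

\subsection{A lower bound on the loss}

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass}(b), there is a constant $C=C(M,\rho)$ such that, for every $n\ge2$,
\[
\min\{\delta(\cD,\cW),\delta(\cL,\cW)\}\ge\frac{\cI(\theta^0)^2}{\cI(\theta^0)^2+C}.
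\]
In particular, both deficiencies tend to one if $\cI(\theta^0)\to\infty$.
\end{theorem}

Small losses accumulate over the nodes. The deficiency can tend to one even though every node loses a vanishing fraction of its information.

\subsection{Asymptotic equivalence}

Our main result says that this is the only obstruction. A \emph{mixed experiment} assigns one of the three laws in \eqref{models} to each ordered pair, in an arbitrary known way.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds. If $\cI(\theta^0)\to0$, then the Le Cam distance between any two mixed experiments on $\Theta_n$ tends to zero. Consequently,
\[
\Delta(\cW,\cD)\to0\quad\Longleftrightarrow\quad\cI(\theta^0)\to0\quad\Longleftrightarrow\quad\Delta(\cW,\cL)\to0.
\]
\end{theorem}

The randomization converts one block of the adjacency matrix at a time. From the other blocks, it estimates the weight that is missing in each row and column, and adds Poisson counts with these means. It keeps only the resulting degrees and a noisy covariate statistic, and draws a new block conditionally on them.

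\begin{remark}
If all expected degrees are of order $d\le n$, then $\cI\asymp d/\sqrt n$. Equivalence holds exactly when $d=o(\sqrt n)$. The expected number of weights larger than one is of order $d^2$, so it need not vanish.
\end{remark}

\begin{remark}
Assumption \ref{ass}(c) cannot be dropped. Section \ref{sec:sf} contains networks with $\cI\to0$ and $\lambda_{12}\to\infty$. If the only covariate is the indicator of the pair $(1,2)$, two parameters that differ only in $\gamma$ are consistently distinguishable in $\cW$. They are asymptotically indistinguishable in $\cD$ and $\cL$.
\end{remark}

The kernels in Theorem \ref{thm:main} use the center $\theta^0$. Above logarithmic degrees no such knowledge is needed, and one kernel serves all degree profiles.

\begin{theorem}\label{thm:global}
Fix $M$, and let $\varepsilon_n\to0$ and $\omega_n\to\infty$. Let $\Theta_n^*$ consist of all $\theta$ that satisfy Assumption \ref{ass} in place of $\theta^0$, have all expected degrees at least $\omega_n\log n$, and have $\cI(\theta)\le\varepsilon_n$. On $\Theta_n^*$, the Le Cam distances between $\cW$, $\cD$ and $\cL$ tend to zero.
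\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Scale-free networks}\label{sec:sf}

Fix $\tau>2$, let $d=d_n\ge1$, and take
\[
w_i=(n/i)^{1/(\tau-1)},\qquad e^{\alpha_i^0}=dw_i/n,\qquad e^{\beta_j^0}=w_j.
\]
The expected degrees follow a power law with exponent $\tau$, and their average is of order $d$.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, the experiments $\cW$, $\cD$ and $\cL$ on $\Theta_n$ are asymptotically equivalent if and only if $d=o(d^*)$, where
\[
d^*=\begin{cases}
n^{1-2/(\tau-1)^2}, & 2<\tau<3,\\
n^{1/2}(\log n)^{-3/2}, & \tau=3,\\
n^{1/2}, & \tau>3.
\end{cases}
\]
For bounded $d$, they are equivalent if and only if $\tau>1+\sqrt2$. If $\tau<1+\sqrt2$, then $\Delta(\cW,\cD)$ and $\Delta(\cW,\cL)$ tend to one.
\end{corollary}

For bounded $d$ and $1+\sqrt2<\tau<3$, the weights between the largest hubs are of order $n^{(3-\tau)/(\tau-1)}$. Replacing all positive weights by one nevertheless loses nothing in the limit.

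\subsection{A real data example}

The Enron network analyzed by \cite{XW} has $156$ nodes. Their Table 3 lists twelve nodes with out-degree at least $775$. The fitted Poisson means reproduce the degrees, and $\lambda-\lambda\min(\lambda,1)\le1/4$. Each of these nodes therefore has fitted $\epsilon_i^+\ge1-155/(4\cdot775)=0.95$, so the fitted index exceeds $3.2$. Our criterion is asymptotic, but this value is consistent with their decision to keep the weights.

\section{Discussion}\label{sec:disc}

We have shown that one index decides whether the network Poisson model can be replaced by either of its binary counterparts. Three limitations should be noted. First, equivalence concerns all decision problems at once. Its failure does not imply a first-order loss of efficiency for $\gamma$ alone. Second, we do not claim that $\cI\to0$ is necessary for equivalence of the two binary experiments with each other. Third, the kernels involve sampling given the degrees, and we have not studied their computational cost.

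It would be useful to know whether Theorem \ref{thm:global} extends to bounded degrees, as Theorem \ref{thm:main} does. Models with reciprocity or latent communities need further ideas, since our construction relies on independent edges and on the sufficiency of the degrees and the covariate statistic.

\section{Appendix: Proofs for theorems}

\subsection{Proof of Theorem \ref{thm:lower}}

By symmetry, assume that $\sum_i(\epsilon_i^+)^2\ge\cI^2/2$ at $\theta^0$. Let $h=\min(\rho,1)/(2\sqrt M)$ and $h_i=h(\sum_{j\ne i}\lambda^0_{ij})^{-1/2}\le\min(\rho,1)/2$. Draw independent uniform signs $\omega_i$. Put $\alpha_i=\alpha_i^0$ if $\omega_i=-1$ and $\alpha_i=\alpha_i^0+2\log(1+h_i)$ otherwise, and keep $\beta^0,\gamma^0$. These parameters lie in $\Theta_n$. Let $P_i^\pm$ be the two laws of row $i$ in $\cW$, and $Q_i^\pm$ those in the binary experiment.

We first compare Hellinger affinities. Consider an edge with $\lambda=\lambda^0_{ij}$, and let $x=h_i\sqrt\lambda$. Its Poisson affinity is $e^{-x^2/2}$, so $P_i^\pm$ have affinity $e^{-h^2/2}$. With success probability $\pi(\lambda)$, the binary affinity is $\cos y$, where $y$ is the increment of $\arcsin\sqrt{\pi}$. The squared derivative of $\arcsin\sqrt{\pi(\lambda)}$ with respect to $\sqrt\lambda$ is $\lambda/(e^\lambda-1)$ in $\cD$ and $(1+\lambda)^{-2}$ in $\cL$. Hence $y^2\le x^2/(1+\lambda/2)$, and
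\[
-\log\cos y\le\frac{y^2/2}{1-y^2/2}\le\frac{x^2/2}{1+\lambda/4}\le\frac{x^2}2-\frac{x^2}{10}\min(\lambda,1).
\]
The affinity of $Q_i^\pm$ is therefore $e^{-h^2/2}+g_i$ with $g_i\ge e^{-h^2/2}h^2\epsilon_i^+/10$. Put $g^2=\sum g_i^2$ and $c_i=g_i/g$.

Define $X_i=(P_i^+/P_i^-)^{-\omega_i/2}$, evaluated at the weighted data, and $Y_i=(Q_i^+/Q_i^-)^{-\omega_i/2}$, evaluated at the binary data. Their means are the two affinities, and their second moments equal one. Thus $X=\sum c_iX_i$ has variance at most one.

Apply to the binary data any kernel with error at most $\varepsilon$. Let $X_i'$ be $X_i$ evaluated at its output, and let $\cG$ be generated by the binary data and the output. Given $\cG$, the signs are independent, and the law of $\omega_i$ depends only on binary row $i$. Put $X_i''=\min(X_i',2Y_i)$. We claim that
\[
\E(X_i''\mid\cG)\ge\E(Y_i\mid\cG).
\]
Indeed, if $\varpi=\P(\omega_i=1\mid\cG)$, each sign contributes $\sqrt{\varpi(1-\varpi)}$ to the right side. If the truncation is active for one sign, that sign alone gives the claim. Otherwise the claim follows from the inequality of arithmetic and geometric means.

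Consequently
\[
X^\sharp=\sum_ic_i\{X_i''-\E(X_i''\mid\cG)+\E(Y_i\mid\cG)\}
\]
satisfies $X^\sharp\le\sum c_iX_i'$, $\E X^\sharp=\E X+g$ and $\Var X^\sharp\le5$. Couple the output with the weighted data, using the same signs, so that they differ with probability at most $\varepsilon$. Then $\P(X^\sharp>X)\le\varepsilon$. Since $\Var(X^\sharp-X)\le(\sqrt5+1)^2<11$, Cantelli's inequality gives $\varepsilon\ge g^2/(g^2+11)$. Finally $g\gtrsim\cI$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Assume that $\cI(\theta^0)\to0$ and that $n$ is large. The true parameter $\theta$ is an arbitrary sequence in $\Theta_n$, so all limits below are uniform over $\Theta_n$. Set $Z_{ii}=0$, which defines $\lambda_{ii}$, and put
\[
u_i=\frac{e^{\alpha_i^0}}{\sum_ke^{\alpha_k^0}},\quad v_j=\frac{e^{\beta_j^0}}{\sum_le^{\beta_l^0}},\quad
\Lambda=\sum_{k,l}e^{\alpha_k^0+\beta_l^0},\quad\mu_i=\Lambda u_i,\quad\nu_j=\Lambda v_j,\quad\ell_{ij}=\Lambda u_iv_j.
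\]
There is a constant $C_0$ with $\ell_{ij}/C_0\le\lambda_{ij}\le C_0\ell_{ij}$ on $\Theta_n$. Also $\mu_i,\nu_j\gtrsim1$.

We write $e=(i,j)$ for a cell. It is \emph{light} if $i\ne j$ and $\ell_e\le1$, and \emph{heavy} otherwise. Let $r_e=\ell_e^2$ on light cells and $r_e=\ell_e$ on heavy cells. Define
\[
R=\sum_er_e,\qquad\psi^2=\sum_i\frac{r_{i\cdot}^2}{\mu_i^2}+\sum_j\frac{r_{\cdot j}^2}{\nu_j^2},\qquad\bar u=\max_i\max(u_i,v_i).
\]
Note that $R\ge\sum_i\mu_iv_i\gtrsim1$. For sets of nodes $K,L$, let
\[
W_{ij,kl}=Z_{ij}+Z_{kl}-Z_{il}-Z_{kj},\qquad
\Omega(K,L)=\sum_{i,k\in K}\sum_{j,l\in L}u_iu_kv_jv_lW_{ij,kl}W_{ij,kl}^\top.
\]
We need five lemmas. The first collects deterministic facts, the next two compare degree sequences, and the last two construct the preliminary estimator.

\begin{lemma}\label{lem:det}
(a) We have $\bar u\lesssim n^{-1/4}$, $\psi\to0$, $\Lambda\lesssim n^2$ and $\sum_er_e^2/(\mu_i\nu_j)\le R/\Lambda\lesssim n^{-1/8}$.

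(b) There are thresholds $u_*,v_*$ such that, with $\eta=(u_*+v_*)^{1/2}$,
\begin{equation}\label{small}
\sum_i(\mu_iv_*)^2+\sum_j(\nu_ju_*)^2\lesssim\psi^2,\qquad R\eta^2\lesssim\psi^2,\qquad\Lambda u_*v_*+\Lambda^{-1/2}\lesssim\eta,
\end{equation}
and the following holds. Call $i$ a small sender if $u_i\le u_*$, and $j$ a small receiver if $v_j\le v_*$. The nodes can be split into six classes so that, if $K$ is the set of small senders of one class and $L$ is the set of small receivers of another, then $\sum_Ku_k$, $\sum_Lv_l$ and the smallest eigenvalue of $\Omega(K,L)$ are all $\gtrsim1$.
\end{lemma}

\begin{proof}
(a) For $i\ne j$ we have $\epsilon_i^+\gtrsim v_j\min(\mu_iv_j,1)\gtrsim v_j^2$. Hence $(n-1)v_j^4\lesssim\cI^2$, and likewise for $u_i$. Since $r_{i\cdot}/\mu_i\lesssim\epsilon_i^++v_i$, and similarly for columns, $\psi^2\lesssim\cI^2+\bar u$. By Cauchy--Schwarz, $R/\Lambda=\sum_iu_ir_{i\cdot}/\mu_i\le\psi\bar u^{1/2}$. The other claims follow from $\Lambda-R\le n^2$ and $\mu_i\nu_j=\Lambda\ell_e\ge\Lambda r_e$.

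(b) Fix a small $\kappa>0$. Let $u_*$ be the largest number with $\sum_{u_i\ge u_*}u_i\ge\kappa$, and define $v_*$ similarly. Then $r_{i\cdot}/\mu_i\ge\kappa\min(\mu_iv_*,1)$. Once $\psi<\kappa$, this gives $\kappa\mu_iv_*\le r_{i\cdot}/\mu_i$. The first claim in \eqref{small} follows. So does the second, because $Rv_*=\sum_i(\mu_iv_*)(r_{i\cdot}/\mu_i)$. Moreover $R\ge\kappa v_*\sum\mu_i^2\ge\kappa^2\Lambda^2u_*v_*$, whence $(\Lambda u_*v_*)^2\lesssim Ru_*v_*\lesssim u_*$. Also $u_*\gtrsim1/\Lambda$, because $u_*$ is one of the $u_i$.

When $K$ and $L$ contain all nodes, double centering and Assumption \ref{ass}(c) give
\[
x^\top\Omega x=4\min_{f,g}\sum_{i,j}u_iv_j(x^\top Z_{ij}-f_i-g_j)^2\gtrsim|x|^2.
\]
Restriction to small senders and receivers changes $\Omega$ by $O(\kappa)$, so the bound persists for a small fixed $\kappa$. Now assign the classes independently and uniformly. In expectation, this multiplies the masses by $1/6$ and the matrix by $6^{-4}$, up to an error $O(\bar u)$ from coinciding indices. Changing the class of node $i$ changes each quantity by $O(u_i+v_i)$, so the Efron--Stein inequality bounds the variances by $O(\bar u)$. A suitable partition therefore exists.
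\end{proof}

By \eqref{small}, $\ell_e\lesssim\psi$ whenever $e$ has a small sender or a small receiver. From now on, fix two classes $I,J$, possibly equal. For an array $X$ on the block $I\times J$ and a number $s\ge\max(1,\sqrt R)$, define
\[
S(X)=\sum_{e\in I\times J}X_e\chi_e+(0,0,\sqrt2\,sG),\qquad\chi_{ij}=(\mathbf e_i,\mathbf e_j,Z_{ij}).
\]
Here $\mathbf e_i$ is a coordinate vector and $G$ is an independent standard normal vector in $\R^p$. Thus $S(X)$ consists of the exact row and column sums and a noisy covariate statistic.

\begin{lemma}\label{lem:noise}
On a rectangle in $I\times J$, let $N_{ij}$ be independent Poisson variables with means $x_iy_j/\sigma>0$, where $\sum x_i=\sum y_j=\sigma$. Put $U=\sum N_e\chi_e+(0,0,sG)$, $\widetilde Z_{ij}=\sigma^{-2}\sum_{k,l}x_ky_lW_{ij,kl}$, and, with $0/0=0$,
\[
H_{ij}=\frac{\sigma N_{i\cdot}N_{\cdot j}}{N_{\cdot\cdot}x_iy_j},\qquad
\Xi_e=H_e\exp\Big(\frac{\widetilde Z_e^\top G}{s}-\frac{|\widetilde Z_e|^2}{2s^2}\Big),\qquad
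\bar H_j=\frac{N_{\cdot j}}{y_j}.
\]
These variables have mean one. For measurable $|f|\le1$,
\begin{gather}
|\E f(U+\chi_e)-\E\,\Xi_ef(U)|\lesssim s^{-2}+s^{-1}\sigma^{-1/2},\label{shift}\\
\sum_k(x_k/\sigma)\E f(U+\chi_{kj})=\E\,\bar H_jf(U).\label{shift2}
\end{gather}
For some $c_0\in[-1/\sigma,0]$ and $c_1,c_2\in[0,1]$, and all cells $e=(i,j)$ and $e'=(k,l)$,
\begin{gather}
\Gamma_{ee'}:=\Cov(H_e,H_{e'})=c_0+c_1\Big(\frac{1_{i=k}}{x_i}+\frac{1_{j=l}}{y_j}\Big)+c_2\frac{1_{e=e'}}{x_iy_j},\label{cov}\\
|\Cov(\Xi_e,\Xi_{e'})|\lesssim s^{-2}+|\Gamma_{ee'}|,\qquad
\E(\Xi_e-\bar H_j)^2\lesssim(s^{-2}+x_i^{-1})(1+y_j^{-1}).\label{cov2}
\end{gather}
\end{lemma}

\begin{proof}
Given $m=N_{\cdot\cdot}$, generate $N$ by pairing two independent lists of $m$ i.i.d.\ senders and $m$ i.i.d.\ receivers. Write
\[
H_{ij}=\frac m\sigma\cdot\frac{\sigma N_{i\cdot}}{mx_i}\cdot\frac{\sigma N_{\cdot j}}{my_j}.
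\]
Tilting by the first factor increases the length of the lists by one. The other factors plant $i$ and $j$ at independent uniform positions. Equivalently, we append the edge $(i,j)$ to $N$ and exchange its receiver with that of a uniformly chosen edge $(k,l)$, possibly itself. The exchange preserves the degrees and subtracts $W=W_{ij,kl}$ from the covariate statistic. The Gaussian factor in $\Xi_e$ adds $\widetilde Z_e$. Hence
\[
\E\,\Xi_ef(U)=\E f\big(U+\chi_e+(0,0,\widetilde Z_e-W)\big).
\]
After integration over $G$, the first two derivatives in the last coordinate are $O(s^{-1})$ and $O(s^{-2})$. Also $\E(W\mid N)$ is $(m+1)^{-1}$ times a sum of $m$ bounded i.i.d.\ vectors with mean $\widetilde Z_e$. Thus $\E|\E(W\mid N)-\widetilde Z_e|\lesssim\E(m+1)^{-1/2}\le\sigma^{-1/2}$, and Taylor's formula gives \eqref{shift}. Equation \eqref{shift2} is the Poisson size-bias identity summed over a column.

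Multinomial moments give
\[
\E(H_eH_{e'}\mid m)=\sigma^{-2}(m-1+\sigma1_{i=k}/x_i)(m-1+\sigma1_{j=l}/y_j)1_{m\ge1}.
\]
This proves \eqref{cov}, with $c_0=(1-e^{-\sigma}-\sigma)/\sigma^2$. The first bound in \eqref{cov2} follows from
\begin{equation}\label{exactcov}
\E\,\Xi_e\Xi_{e'}=(1+\Gamma_{ee'})\exp(\widetilde Z_e^\top\widetilde Z_{e'}/s^2).
\end{equation}
For the second, the same moments give $\E\{(H_e-\bar H_j)^2\mid m\}\le(m/\sigma+y_j^{-1})/x_i$, and $\E(\Xi_e-H_e)^2\lesssim s^{-2}(1+x_i^{-1})(1+y_j^{-1})$.
\end{proof}

For an array $c$ on $I\times J$, define the seminorm
\[
\|c\|^2=\sum_i\frac{c_{i\cdot}^2}{\mu_i}+\sum_j\frac{c_{\cdot j}^2}{\nu_j}+\frac1R\Big|\sum_ec_e\widetilde Z_e\Big|^2,
\]
where $\widetilde Z$ is computed with $x\propto(u_i)_{i\in I}$ and $y\propto(v_j)_{j\in J}$. Call a random array $X$ \emph{admissible} if each $X_e$ is the sum of a Bernoulli$(\pi_e)$ variable and a Poisson variable, all independent, with $\E X_e\asymp\ell_e$ and $1-\pi_e\gtrsim(1+\ell_e)^{-1}$. Either summand may be zero.

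\begin{lemma}\label{lem:pois}
Let $X,Y$ be admissible, and suppose that $c_e=\E X_e-\E Y_e$ satisfies $|c_e|\lesssim r_e$. Then
\[
\TV(S(X),S(Y))\lesssim\|c\|+\sqrt R/s+\psi+n^{-1/16}\log n.
\]
\end{lemma}

\begin{proof}
Fix $|f|\le1$ and write $\nabla_ef=f(\cdot+\chi_e)-f$. We first replace the Bernoulli summands of $X$ by Poisson variables with the same means. Let $I_0$ be the small senders in $I$ and $J_0$ the small receivers in $J$. Let $I_1=I\setminus I_0$ and $J_1=J\setminus J_0$. We treat the rectangles
\[
I_0\times J_0,\qquad I_1\times J_0,\qquad I_0\times J_1,\qquad I_1\times J_1
\]
in this order, so that each stage can use the Poisson noise created before it.

Within a stage, at time $t\in(0,1)$, replace each Bernoulli summand of the current rectangle by an independent sum $B_e+\mathrm{Poisson}(t\pi_e)$. Here $B_e$ is Bernoulli with mean $\tilde\pi_e=(1-t)\pi_e$. Write $S$ for the resulting statistic. With sums over the current rectangle,
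\begin{equation}\label{der0}
\frac d{dt}\E f(S)=\sum_e\pi_e\tilde\pi_e\,\E\nabla_e^2f(S-B_e\chi_e).
\end{equation}
Put $\xi_e=\pi_e(B_e-\tilde\pi_e)/(1-\tilde\pi_e)$ and $\tau_e=\pi_e\tilde\pi_e(1-B_e)/(1-\tilde\pi_e)$. Let $\nabla_e^\circ$ be zero or an average of the difference operators. Conditioning on $B_e$ shows that \eqref{der0} equals
\begin{equation}\label{der}
\sum_e\E\,\xi_e(\nabla_e-\nabla_e^\circ)f(S)+\sum_e\E\,\tau_e\nabla_e\nabla_e^\circ f(S).
\end{equation}
The $\xi_e$ are independent and centered. By admissibility, $\E|\xi_e|\lesssim r_e$ and $\E\tau_e^2\lesssim r_e^2$. If $\ell_e\le1$, then also $\E\xi_e^2\lesssim\ell_e^3$.

The Poisson part of a cell has mean $\gtrsim\ell_e$ in a completed rectangle and $\gtrsim t\ell_e$ in the current one. Suppose that $\phi_i\phi'_j$ is at most $1$ on completed rectangles, at most $t$ on the current one, and zero elsewhere. Then $S$ contains two independent summands $U,U'$ of the form in Lemma \ref{lem:noise}, with Poisson means a small constant times $\phi_i\phi'_j\ell_{ij}$. They are independent of all $B_e$ and of the rest of $S$.

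Using \eqref{shift} and \eqref{shift2} conditionally, we replace each difference operator in \eqref{der} by its multiplier. The multiplier of $\nabla_e$ is $\Xi_e-1$, and that of $\sum_k(x_k/\sigma)\nabla_{kj}$ is $\bar H_j-1$. In the second sum we use $U$ for one operator and $U'$ for the other. Each multiplier has absolute mean at most $2$, and $\sigma\gtrsim t\Lambda$ in every stage. The total replacement error is therefore
\begin{equation}\label{repl}
O\big(R/s^2+R/(s\sqrt{t\Lambda})\big).
\end{equation}
What remains is $\E\{(A_1+A_2)f(S)\}$, where $A_1$ and $A_2$ come from the two sums in \eqref{der}. We bound their second moments by Lemmas \ref{lem:det} and \ref{lem:noise}.

\emph{Stage 1.} Take $\phi=t$ on $I_0$ and $\phi'=1$ on $J_0$, with zeros elsewhere. Then $x_i\asymp t\mu_i$ and $y_j\asymp t\nu_j$. Take $\nabla_e^\circ=0$, so that $A_2=0$ and $A_1=\sum\xi_e(\Xi_e-1)$. We have $\sum_{j\in J_0}\ell_{ij}^3/\mu_i\le(\mu_iv_*)^2$, and similarly for columns. Hence
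\[
\E A_1^2\lesssim\sum_e\ell_e^3\Big(\frac1{s^2}+\frac1{t\mu_i}+\frac1{t\nu_j}+\frac1{t^2\mu_i\nu_j}\Big)
\lesssim\frac R{s^2}+\frac{\psi^2}t+\frac R{t^2\Lambda}.
\]

\emph{Stage 2.} Take $\phi=1$ on $I_0$, $\phi=t$ on $I_1$, $\phi'=1$ on $J_0$ and $\phi'=0$ on $J_1$. Then $x_i\gtrsim t\mu_i$, $y_j\asymp\nu_j$ and $\sigma\asymp\Lambda$. Take $\nabla_{ij}^\circ=\sum_k(x_k/\sigma)\nabla_{kj}$. With primes referring to $U'$, we get $A_1=\sum\xi_e(\Xi_e-\bar H_j)$ and $A_2=\sum\tau_e(\Xi_e-1)(\bar H_j'-1)$. The $\bar H_j'$ are independent with variances $1/y_j$. Thus
\begin{align*}
\E A_1^2&\lesssim\sum_e\ell_e^3\Big(\frac1{s^2}+\frac1{t\mu_i}\Big)\lesssim\frac R{s^2}+\frac{\psi^2}t,\\
\E A_2^2&\lesssim\sum_j\frac1{\nu_j}\Big\{r_{\cdot j}^2\Big(\frac1{s^2}+\frac1{\nu_j}\Big)+\sum_i\frac{r_{ij}^2}{t\mu_i}\Big\}
\lesssim\frac R{s^2}+\psi^2+\frac R{t\Lambda}.
\end{align*}

\emph{Stage 3.} This is Stage 2 with rows and columns interchanged.

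\emph{Stage 4.} Take $\phi=1$ on $I_0$, $\phi=\sqrt t$ on $I_1$, $\phi'=1$ on $J_0$ and $\phi'=\sqrt t$ on $J_1$. Then $x_i\gtrsim\sqrt t\mu_i$, $y_j\gtrsim\sqrt t\nu_j$ and $\sigma\asymp\Lambda$. Take $\nabla_e^\circ=\nabla_e$, so that $A_1=0$ and $A_2=\sum\tau_e(\Xi_e-1)(\Xi_e'-1)$. Then
\[
\E A_2^2\lesssim\sum_{e,e'}r_er_{e'}\Cov(\Xi_e,\Xi_{e'})^2
\lesssim\frac{R^2}{s^4}+\frac{R^2}{\Lambda^2}+\frac{\psi^2}t+\frac1{t^2}\sum_e\frac{r_e^2}{\mu_i^2\nu_j^2},
\]
and the last sum is $O(R/\Lambda)$.

Together with \eqref{repl}, these bounds give, in every stage,
\[
\Big|\frac d{dt}\E f(S)\Big|\lesssim\frac{\sqrt R}s+\frac\psi{\sqrt t}+\frac{n^{-1/16}}t.
\]
Integrate this over $[n^{-3},1]$. On $[0,n^{-3}]$, use the bound $4n^2$ given by \eqref{der0}. This replaces $X$ by a Poisson array within the claimed error, and the same argument applies to $Y$.

Finally, interpolate linearly between the means of the two Poisson arrays. The derivative is $\sum c_e\E\nabla_ef(S)$, and we may take $\phi=\phi'=1$. Up to \eqref{repl} with $t=1$, the derivative is bounded by the standard deviation of $\sum c_e\Xi_e$. By \eqref{exactcov},
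\[
\Cov(\Xi_e,\Xi_{e'})=\Gamma_{ee'}+\widetilde Z_e^\top\widetilde Z_{e'}/s^2+O(s^{-4}+s^{-2}|\Gamma_{ee'}|).
\]
Since $c_0\le0$ in \eqref{cov}, the first two terms contribute at most $O(\|c\|^2+R/\Lambda)$ to the variance. Since $\sum r_er_{e'}|\Gamma_{ee'}|\lesssim R$, the remainder contributes $O(R/s^2)$.
\end{proof}

We turn to estimation. In a mixed experiment, every off-diagonal cell yields a binary variable $B_e$, after dichotomizing if necessary. Its mean is $\pi_e(\lambda_e)$, where $\pi_e(x)=xq_e(x)$ and $q_e(x)$ is $(1-e^{-x})/x$ or $1/(1+x)$. In both cases $q_e(0)=1$, $q_e$ decreases and $\pi_e$ increases. The first two derivatives of both functions are bounded by $2$ on $[0,\infty)$.

\begin{lemma}\label{lem:pilot}
Let $K,L$ be as in Lemma \ref{lem:det}(b), taken from classes other than $I,J$. Let $\cF$ be generated by the $B_e$ in $K\times L$. There are estimators $\check\gamma$ and $\hat\lambda_{ij}=\hat w_{ij}\hat t_i\hat t_j'$, $(i,j)\in I\times J$, with nonnegative factors and the following properties. The quantities $\check\gamma$ and $\hat w_{ij}$ are $\cF$-measurable. Besides $\cF$, $\hat t_i$ uses only $\{i\}\times L$, and $\hat t_j'$ uses only $K\times\{j\}$. For each $\varepsilon>0$ and large $n$, on an $\cF$-event of probability at least $1-\varepsilon$,
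\begin{gather*}
|\check\gamma-\gamma|\lesssim\eta,\qquad\hat w_{ij}\lesssim\Lambda,\qquad\sum_er_e\zeta_e^2\lesssim\psi^2,\quad\text{where }\zeta_e=|\E_\cF\hat\lambda_e-\lambda_e|/\ell_e,\\
\E_\cF\hat t_i^2\lesssim u_i^2,\qquad\Var_\cF\hat t_i\lesssim u_i^2/\mu_i,\qquad
\E_\cF(\hat t_j')^2\lesssim v_j^2,\qquad\Var_\cF\hat t_j'\lesssim v_j^2/\nu_j.
\end{gather*}
Here the constants may depend on $\varepsilon$.
\end{lemma}

\begin{proof}
Throughout, $k,k'\in K$ and $l,l'\in L$. By \eqref{small}, $\E B_{kl}=\lambda_{kl}\{1+O(\eta)\}$.

\emph{The regression coefficient.} Let $\check\gamma$ minimize
\[
Q(g)=\sum_{k\ne k',\,l\ne l'}B_{kl}B_{k'l'}\log\{1+\exp(-g^\top W_{kl,k'l'})\}
\]
over $\|g-\gamma^0\|_\infty\le\rho$. Interchanging $l$ and $l'$ reverses the sign of $W$ and multiplies $\lambda_{kl}\lambda_{k'l'}$ by $e^{-\gamma^\top W}$. Hence $\sum\lambda_{kl}\lambda_{k'l'}W/(1+e^{\gamma^\top W})=0$, and the gradient of $Q$ at $\gamma$ has mean $O(\eta\Lambda^2)$. A sum of products of two distinct $B_e$ with bounded coefficients has variance $O(\Lambda^3)$, because only terms sharing a cell are correlated. The gradient is therefore $O_p(\eta\Lambda^2)$.

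Uniformly in $g$, the Hessian dominates a constant times $\sum B_{kl}B_{k'l'}WW^\top$. The mean of this sum dominates a constant times $\Lambda^2\Omega(K,L)$, and its fluctuations are $O_p(\Lambda^{3/2})$. Strong convexity gives $|\check\gamma-\gamma|=O_p(\eta)$.

\emph{The common factor.} Put $t_i=e^{\alpha_i}/\sum_ke^{\alpha_k}$, $t_j'=e^{\beta_j}/\sum_le^{\beta_l}$ and $w_{ij}=e^{Z_{ij}^\top\gamma}\sum_{k,l}e^{\alpha_k+\beta_l}$. Then $\lambda_{ij}=w_{ij}t_it_j'$, with $w_{ij}\asymp\Lambda$, $t_i\asymp u_i$ and $t_j'\asymp v_j$. By Chebyshev's inequality,
\[
\hat w_{ij}:=\sum_{k,l}B_{kl}\exp\{(Z_{ij}-Z_{kl})^\top\check\gamma\}=w_{ij}\{1+O_p(\eta)\}
\]
uniformly in $i,j$.

\emph{The node factors.} Fix $i\in I$ and a constant $C_1$ such that $t_i\le C_1u_i$ on $\Theta_n$. Put $h_{kl}=\exp\{(Z_{il}-Z_{kl})^\top\check\gamma\}$ and $V_{kl}=\sum_{k'\ne k}h_{k'l}B_{k'l}$. Define
\[
F_i(t)=t\sum_{k,l}h_{kl}B_{kl}\,q_{il}(tV_{kl}),\qquad0\le t\le C_1u_i,
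\]
and continue $F_i$ along its tangent for larger $t$. Let $d_i=\sum_lB_{il}$ and $\hat t_i=F_i^{-1}(d_i)$. If all $B_{kl}$ vanish, set $\hat t_i=0$.

On an event of probability close to one that does not depend on $i$,
\[
\sum_{k,l}B_{kl}\asymp\Lambda,\qquad\sum_l\sum_{k\ne k'}B_{kl}B_{k'l}\lesssim\Lambda^2v_*.
\]
On $[0,C_1u_i]$ we have $F_i'(t)=\sum h_{kl}B_{kl}\pi_{il}'(tV_{kl})$, where $1-2x\le\pi_{il}'(x)\le1$. Also $u_i\Lambda^2v_*\lesssim\psi\Lambda$. Hence $F_i'\asymp\Lambda$, and $F_i'$ has Lipschitz constant $O(\Lambda^2v_*)$. The variable $d_i$ is independent of $\cF$, with mean and variance $O(\mu_i)$. This gives the two moment bounds for $\hat t_i$. Taylor's formula for $F_i^{-1}$ gives
\begin{equation}\label{tbias}
|\E_\cF\hat t_i-t_i|\lesssim u_iv_*+|F_i(t_i)-\E d_i|/\Lambda.
\end{equation}

Let a star denote the same quantities with $\gamma$ in place of $\check\gamma$. Since $q$ decreases and $xq(x)$ increases, $F_i(t_i)=F_i^*(t_i)\{1+O(\eta)\}=F_i^*(t_i)+O(\eta\mu_i)$ on our event. We have $t_ih^*_{kl}\lambda_{kl}=t_k\lambda_{il}$, $\sum_kt_k=1$ and $t_k\lesssim\eta$. Thus $t_iV^*_{kl}$ is independent of $B_{kl}$, with mean $\lambda_{il}\{1+O(\eta)\}$ and variance $O(u_i\ell_{il})$. Expanding $q_{il}$ to second order, and using $\ell_{il}\le1$, we obtain
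\[
\E F_i^*(t_i)=\E d_i+O\Big(\eta\mu_i+u_i\sum_l\ell_{il}^2\Big).
\]
The last term is $O(\eta\mu_i)$, because
\[
\Big(u_i\sum_l\ell_{il}^2\Big)^2=\sum_l\frac{r_{il}^2}{\nu_l^2}\cdot\sum_l\ell_{il}^2\le\psi^2\mu_i^2v_*.
\]
Different columns contribute independently to $F_i^*(t_i)$, and column $l$ contributes $O(u_i\sum_kB_{kl})$. Hence $\Var F_i^*(t_i)\lesssim u_i^2\sum_l\nu_l^2\le\eta^2\mu_i^2$.

Put $z_i=\eta+|F_i^*(t_i)-\E d_i|/\mu_i$. We have shown that $\E z_i^2\lesssim\eta^2$, and \eqref{tbias} is $O(u_iz_i)$. Define $\hat t_j'$ and $z_j'$ by interchanging rows and columns. Conditional independence gives $\zeta_{ij}\lesssim z_i+z_j'$. By Markov's inequality and \eqref{small}, $\sum r_{ij}(z_i+z_j')^2=O_p(R\eta^2)=O_p(\psi^2)$.
\end{proof}

Now fix a second mixed experiment, the target. On $I\times J$ we shall generate an \emph{enlarged block}, of which the target block is a function. If $e$ is diagonal, or its target law is that of $\cW$ or $\cD$, the enlarged observation is $Y_e\sim\mathrm{Poisson}(\lambda_e)$. If the target law is that of $\cL$, it is a pair consisting of the logistic variable and an independent Poisson variable. The latter has mean $C_0\ell_e\lambda_e$ on light cells and $\lambda_e$ on heavy cells, and $Y_e$ denotes the sum of the pair. The array $Y$ is admissible. Up to factors depending only on the data or only on $\theta$, the likelihood of the enlarged block is $\prod\lambda_e^{Y_e}$.

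Define the \emph{missing mean} by $m_e(\lambda_e)=\E Y_e-\pi_e(\lambda_e)1\{e\text{ is light}\}$, where $\pi_e$ refers to the observed experiment. On light cells,
\[
m_e(x)=x\varphi_e(x),\qquad\varphi_e(x)=1-q_e(x)\quad\text{or}\quad\varphi_e(x)=(1+x)^{-1}+C_0\ell_e-q_e(x).
\]
On heavy cells, $m_e(x)=x$ or $m_e(x)=x+x/(1+x)$. In all cases $0\le m_e(x)\lesssim r_e$ for $0\le x\le C_0\ell_e$. Write $m(\theta)$ for the array of the $m_e(\lambda_e(\theta))$.

\begin{lemma}\label{lem:mean}
There is an estimator $\hat\theta\in\Theta_n$, using only cells outside $I\times J$, such that
\[
\|m(\hat\theta)-m(\theta)\|+\sqrt R\,|\hat\gamma-\gamma|=o_p(1).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:pilot} twice, with four different classes other than $I,J$, to obtain independent arrays $\hat\lambda^{(1)},\hat\lambda^{(2)}$. Put
\[
\hat m_e=\hat\lambda_e^{(1)}\varphi_e(\hat\lambda_e^{(2)})\ \text{ on light cells},\qquad
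\hat m_e=m_e(\hat\lambda_e^{(1)})\ \text{ on heavy cells}.
\]
Condition on the two $\sigma$-fields $\cF$ and work on their good events. All moments below are conditional. Each $\hat\lambda_e$ has second moment $O(\ell_e^2)$ and variance $O(\ell_e^2(\mu_i^{-1}+\nu_j^{-1}))$. Let $\zeta_e=\zeta_e^{(1)}+\zeta_e^{(2)}$, which is bounded.

On light cells, $|\varphi_e(x)|\lesssim\ell_e+x$, and $\varphi_e'$ and $\varphi_e''$ are bounded. On heavy cells, $m_e$ is $2$-Lipschitz, and its first-order Taylor remainder at $\lambda$ is at most $(x-\lambda)^2/(1+\lambda)^2$. In both cases, therefore,
\[
|\E\hat m_e-m_e(\lambda_e)|\lesssim r_e\zeta_e+r_e^{3/2}(\mu_i^{-1}+\nu_j^{-1}).
\]
By Cauchy--Schwarz, $\|c\|^2\lesssim\sum c_e^2/r_e$ for every $c$. Hence
\[
\|\E\hat m-m(\theta)\|^2\lesssim\sum_er_e\zeta_e^2+\sum_er_e^2(\mu_i^{-2}+\nu_j^{-2})\lesssim\psi^2.
\]

The row and column factors are all independent. Resampling the two factors of row $i$ changes $\hat m_{ij}$ by $O(r_{ij}\mu_i^{-1/2})$ in $L^2$. Resampling those of column $j$ changes it by $O(r_{ij}\nu_j^{-1/2})$. The Efron--Stein inequality gives
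\[
\Var\,\hat m_{i\cdot}\lesssim\frac{r_{i\cdot}^2}{\mu_i}+\sum_j\frac{r_{ij}^2}{\nu_j},\qquad
\E\Big|\sum_e(\hat m_e-\E\hat m_e)\widetilde Z_e\Big|^2\lesssim\sum_i\frac{r_{i\cdot}^2}{\mu_i}+\sum_j\frac{r_{\cdot j}^2}{\nu_j}\le2\psi R,
\]
and a similar bound for columns. Thus $\E\|\hat m-\E\hat m\|^2\lesssim\psi+R/\Lambda\to0$. Also $\sqrt R\,|\check\gamma^{(1)}-\gamma|\lesssim\sqrt R\,\eta\lesssim\psi$.

It follows that the criterion $\|\hat m-m(\theta)\|+\sqrt R\,|\check\gamma^{(1)}-\gamma|$ is $o_p(1)$ at the true parameter. Let $\hat\theta$ minimize it over the compact set $\Theta_n$, and apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We convert the block $I\times J$ and leave the other cells unchanged. Take $s=A\sqrt R$ for a large constant $A$. By the form of its likelihood, the conditional law of the enlarged block given $S(Y)=S$ depends on $\theta$ only through $\gamma$. Denote it by $\mathsf P_\gamma(\cdot\mid S)$. The kernel computes $\hat\theta$, generates
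\[
X_e=B_e1\{e\text{ is light}\}+\mathrm{Poisson}\big(m_e(\lambda_e(\hat\theta))\big),
\]
and draws the new block from $\mathsf P_{\hat\gamma}(\cdot\mid S(X))$. This is well defined, because every $Y_e$ has full support on the nonnegative integers.

Condition on the cells outside the block, which fixes $\hat\theta$. Then $X$ is admissible and $\E X-\E Y=m(\hat\theta)-m(\theta)$. Lemma \ref{lem:pois} gives
\begin{equation}\label{final}
\TV(S(X),S(Y))\lesssim\|m(\hat\theta)-m(\theta)\|+A^{-1}+o(1).
\end{equation}
It remains to account for the use of $\hat\gamma$. Put $x=\hat\gamma-\gamma$ and $T=\sum Y_eZ_e$. Let $\widetilde T=T+\sqrt2\,sG$ be the last component of $S=S(Y)$. The law $\mathsf P_{\hat\gamma}(\cdot\mid S)$ is the tilt of $\mathsf P_\gamma(\cdot\mid S)$ by $\exp\{x^\top(T-\widetilde T)\}$. By Jensen's inequality,
\[
\E\,\mathrm{KL}\big(\mathsf P_\gamma(\cdot\mid S)\,\|\,\mathsf P_{\hat\gamma}(\cdot\mid S)\big)
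=\E(\sqrt2\,sx^\top G)+\E\log\E\big(e^{-\sqrt2sx^\top G}\mid S\big)\le s^2|x|^2.
\]
By Pinsker's inequality, the additional error is at most $A\sqrt R\,|\hat\gamma-\gamma|$.

The conditional error is at most one. By \eqref{final} and Lemma \ref{lem:mean}, its expectation is $O(A^{-1})+o(1)$. As $A$ is arbitrary, the deficiency for converting one block tends to zero. The experiment obtained after a conversion is again a mixed experiment. The triangle inequality over the $36$ blocks proves the first assertion. The stated equivalences now follow from Theorem \ref{thm:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

Take any sequence $\theta\in\Theta_n^*$, and define $u,v,\mu,\nu,\ell,r$ and $\Omega$ from $\theta$ itself. Lemma \ref{lem:det}(a) applies. The kernel colors the nodes independently and uniformly with three colors. By the variance bounds in the proof of Lemma \ref{lem:det}(b), the following holds with probability tending to one. Each color has $u$-mass and $v$-mass at least $1/4$. For each union $V$ of two colors, the smallest eigenvalue of $\Omega(V,V)$ is $\gtrsim1$. Fix such a coloring, and note that $|V|\ge1/(2\bar u)\to\infty$.

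For $i,j\in V$, put $\hat d_i=\sum_{l\notin V}B_{il}$ and $\hat b_j=\sum_{k\notin V}B_{kj}$. Since $\ell_e\gtrsim\E B_e\gtrsim\ell_e-r_e$ and $\psi\to0$, their means are of orders $\mu_i$ and $\nu_j$. These are $\gtrsim\omega_n\log n$. By Chernoff's bound, with probability tending to one, $\hat d_i\asymp\mu_i$ and $\hat b_j\asymp\nu_j$ for all $i,j\in V$. On this event define a center for the subnetwork on $V$ by
\[
e^{\alpha_i^0}=\hat d_i,\qquad e^{\beta_j^0}=\hat b_j\Big/\sum_{l\in V}\hat b_l,\qquad\gamma^0=0.
\]
The parameter $(\log\mu_i,\log v_j,\gamma)_{i,j\in V}$ generates the true law of the subnetwork and lies within a fixed distance of this center.

The center has index $O(\varepsilon_n)$, and it satisfies Assumption \ref{ass}(a) and (b) with a new constant. It also satisfies (c). Indeed, $x^\top W_{ij,kl}$ is a signed sum of four residuals, and tetrads that contain a diagonal cell have total weight $O(\bar u)$. Hence, for all $f,g$,
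\[
x^\top\Omega(V,V)x\le16\sum_{i\ne j\in V}u_iv_j(x^\top Z_{ij}-f_i-g_j)^2+O(\bar u)|x|^2.
\]

Theorem \ref{thm:main} holds along every sequence of such centers, and hence uniformly over them. The center is independent of the cells in $V\times V$. We can therefore convert these cells with error $o(1)$, using the kernel for the estimated center. If the center is undefined, the output is arbitrary. Doing this in turn for the three choices of $V$ converts every cell. \qed

\subsection{Proof of Corollary \ref{cor}}

Here constants may depend on $\tau$. Put $g(x)=n^{-1}\sum_jw_j\min(xw_j,1)$. Consecutive terms of this sum have bounded ratios, so omitting one term changes it by at most a constant factor. Since $\sum w_j\asymp n$, we get $\epsilon_i^\pm\asymp g(dw_i/n)$. For $1\le y\le w_1$, the number of $j$ with $w_j\ge y$ is of order $ny^{1-\tau}$. Suppose first that $d\le n/w_1$, so that $dw_i/n\le1$ for all $i$.

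If $\tau>3$, then $g(x)\asymp x$ on $(0,1]$ and $\sum w_i^2\asymp n$. Hence $\cI^2\asymp d^2/n$.

If $\tau=3$, then $g(x)\asymp x\{1+\log\min(w_1,1/x)\}$ and $w_i^2=n/i$. Hence $\cI^2\asymp d^2(\log n)^3/n$, where the lower bound comes from the nodes $i\ge\sqrt n$.

If $2<\tau<3$, then $g(x)\asymp xw_1^{3-\tau}$ for $x\le1/w_1$, and $g(x)\asymp x^{\tau-2}$ for $1/w_1\le x\le1$. With $y=n/(dw_1)\in[1,w_1]$, this gives
\[
\epsilon_i^\pm\asymp w_1^{2-\tau}\min\{w_i/y,(w_i/y)^{\tau-2}\}.
\]
Because $2(\tau-2)<\tau-1<2$, summation over dyadic ranges of $w_i/y$ yields
\[
\cI^2\asymp w_1^{4-2\tau}\,ny^{1-\tau}=w_1^2(d/n)^{\tau-1}=(d/d^*)^{\tau-1}.
\]

In all three cases $d^*\le n/w_1$, and $\cI$ is nondecreasing in $d$. Thus $\cI\to0$ if and only if $d=o(d^*)$. Finally, $d^*\to\infty$ exactly when $\tau>1+\sqrt2$, and $\cI\to\infty$ when $\tau<1+\sqrt2$. Apply Theorems \ref{thm:lower} and \ref{thm:main}. \qed

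\end{document}
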